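\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}}

\title{The Size of a Shallow Exponential Network\\ Is the Size of a Connected Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons a shallow network with exponential transfer function and unrestricted real weights needs to approximate one given continuous function. In every fixed dimension the answer is, up to a subpolynomial factor, the least size of a connected set of integer frequencies that contains the origin and carries a trigonometric approximation of the function. The sufficiency holds on any compact set, with explicit hidden weights. The necessity holds for approximation on any neighborhood of that set. For periodic functions the size can be estimated by convex programming.
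\end{abstract}

\section{Introduction, Results}

Approximation theory usually measures the size of a neural network on the worst member of a smoothness class. Hakl and Fojt\'ik \cite{HF} ask for more: the sufficient and the necessary size for one given continuous function, together with the structure of the approximant. They work in the uniform norm with the networks
\[
G_h=\Big\{\sum_{j=1}^h c_je^{w_j\cdot x}:\ c_j\in\R,\ w_j\in\R^d\Big\},\qquad h\ge1,
\]
and prove an upper bound in terms of the modulus of continuity. We answer their question for these networks, up to a subpolynomial factor, in every fixed dimension. The answer depends on where the frequencies of the function lie.

\begin{definition}
A \emph{connected spectrum} is a finite set $S\subset\Z^d$ that contains $0$ and is connected by steps of length one. For a real function $f$ on a set $K$, let $h(f,K,\varepsilon)$ be the least $h$ such that $|f-g|\le\varepsilon$ on $K$ for some $g\in G_h$. Let $m(f,K,\varepsilon)$ be the least cardinality of a connected spectrum $S$ for which some real polynomial $T(x)=\sum_{k\in S}t_ke^{ik\cdot x}$ satisfies
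\[
|f-T|\le\varepsilon\ \text{ on }K,\qquad |T|\le2\ \text{ on }\R^d .
\]
If $f$ is $2\pi$-periodic in each variable, we write
\[
h(f,\varepsilon)=h(f,[-2\pi,2\pi]^d,\varepsilon),\qquad m(f,\varepsilon)=m(f,\R^d,\varepsilon).
\]
\end{definition}

The coefficients $t_k$ may vanish. Thus $m$ is essentially the length of the shortest tree that joins the origin to the frequencies needed by $f$. Any compact set can be scaled into $(-\pi,\pi)^d$. Below, $C$ and $c$ are positive constants that depend only on $d$, the sets $K,U$, and a fixed cutoff function.

\begin{theorem}\label{main}
Let $K\subset U\subset(-\pi,\pi)^d$, with $K$ compact and $U$ open. Let $f$ be continuous on $\overline U$ with $|f|\le1$, and let $\varepsilon,\eta\in(0,\frac12]$.
\begin{enumerate}
\item If $m=m(f,K,\varepsilon)$ and $L=\log(4m/\eta)$, then
\[
h(f,K,\varepsilon+\eta)\le m\,\exp\big(C\sqrt{L\log L}\big).
\]
\item If $h=h(f,\overline U,\varepsilon)$, then
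\[
m(f,K,\varepsilon+\eta)\le C\,h\,\log^{2d}(2h/\eta).
\]
\end{enumerate}
For continuous periodic $f$ with $|f|\le1$, both inequalities hold between $h(f,\cdot)$ and $m(f,\cdot)$.
\end{theorem}

In particular, every such periodic function satisfies
\[
\limsup_{\varepsilon\to0}\frac{\log h(f,\varepsilon)}{\log(1/\varepsilon)}
=\limsup_{\varepsilon\to0}\frac{\log m(f,\varepsilon)}{\log(1/\varepsilon)} .
\]
Some margin around $K$ is needed in part 2. On $[-1,1]^d$ the function $e^{t(x_1-1)}$ is a single neuron, while Bernstein's inequality gives $m\ge ct$ for $\varepsilon=1/4$.

The theorem is explicit when $f$ is a trigonometric polynomial and $2\varepsilon$ is below the modulus of its smallest nonzero coefficient. Then $m$ is the size of a Steiner tree on the frequencies of $f$ and the origin. For example, take $N$ frequencies of size about $n$ and their negatives, with coefficients $1/(2N)$, and let $\varepsilon=1/(8N)$. If the frequencies fill a solid cube, the network needs $(n+N)^{1+o(1)}$ neurons. If they form a coarse grid in a cube of side $n$, it needs $(nN^{1-1/d})^{1+o(1)}$. Both functions are sums of $2N$ complex exponentials and have Lipschitz constant $O(n)$.

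For a general periodic function the minimization over spectra can be carried out approximately.

\begin{theorem}\label{compute}
Let $f$ be continuous and periodic with $|f|\le1$, and let $\varepsilon\in(0,\frac12]$. Let $n\ge2$ be a power of two such that $|f(x)-f(y)|\le\varepsilon$ whenever $|x-y|\le1/n$, and put $L=\log(2n/\varepsilon)$. From the Fourier coefficients of $f$ one can obtain, by random rounding of $O(\log(2/\varepsilon))$ convex programs of size $n^{O(1)}$, a number $M$ such that
\[
h(f,C\varepsilon)\le M\exp\big(C\sqrt{L\log L}\big),\qquad
h(f,\varepsilon/2)\ge cM/L^{4d+5}.
\]
\end{theorem}

The earlier results known to us are of three kinds. Upper bounds for analytic transfer functions reproduce a full space of polynomials and give the rate $h^{-s/d}$ for smoothness $s$; see Mhaskar \cite{Mh} and, for recent work, Li, Mao and Xu \cite{LMX}. Lower bounds for an individual function can be drawn from the rank of a Hankel matrix, as in \cite{CC}, but this rank does not distinguish real from complex weights. Finally, Borwein and Erd\'elyi \cite{BE} proved that an exponential sum with $h$ terms, bounded on an interval, has derivative $O(h)$ in the interior. Their inequality says that the frequencies of a network are at most of order $h$. Part 2 says that a single tree of length about $h$ reaches all of them, and part 1 says that there is no further restriction.

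For part 1 we bend one rational curve along the tree, with a pole of very small residue for each edge. The Taylor coefficients of the exponential along this curve span the network. Such poles also appear in the study of pluripolar hulls \cite{EW}. For part 2 we count parameters to find entire functions that vanish at the weights, and then improve them by solving a $\bar\partial$-equation. Forcing zeros through a singular weight is an idea of Bombieri \cite{Bo}. Theorem \ref{compute} combines the sampling of Fourier coefficients \cite{BS} with the tree rounding of Garg, Konjevod and Ravi \cite{GKR}. A related connectivity constraint, on wavelet coefficients, defines tree approximation \cite{CDDD}.

\section{Constructive Approximation of a Connected Spectrum}

We begin with a tree of small depth. The parent of a vertex $v$ is denoted by $v^-$.

\begin{lemma}\label{tree}
Let $K\subset\{|x|\le r\}$ be compact, $r\ge1$, and $0<\eta<1$. Take a rooted tree with $N$ vertices and depth at most $J$. Let each vertex $v$ carry a point $\xi_v\in\R^d$, with $\xi_{\rm root}=0$. Put $a_v=\xi_v-\xi_{v^-}$, $a_{\rm root}=0$, and
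\[
\ell=\sum_v|a_v|,\qquad n=\lceil100r(\ell+N)/\eta\rceil .
\]
Then there are $w_1,\dots,w_h\in\R^d$ with
\[
h\le r(\ell+N)(C\log n)^{J+1}
\]
such that, for every leaf $v$, the function $e^{i\xi_v\cdot x}$ is within $\eta$ on $K$ of a complex linear combination of the $e^{w_j\cdot x}$.
\end{lemma}

\begin{proof}
\step{The parameters}
Put $\Gamma=\log(24n^2)$ and $b_v=r(2|a_v|+1)$. Starting from the leaves, define
\[
Q_v=2(b_v+P_v),\qquad
P_v=\begin{cases}\log(4/\eta)&\text{if $v$ is a leaf},\\
20\Gamma\sum_{u^-=v}Q_u&\text{otherwise}.\end{cases}
\]
For a child $u$ of $v$ let $\mu_u=P_v/Q_u$. Then $\mu_u\ge20\Gamma$, and the numbers $1/\mu_u$ over the children of $v$ add up to $1/(20\Gamma)$. The integer $M=\lceil Q_{\rm root}\rceil$ satisfies
\[
2M\le 2+4(40\Gamma)^J\sum_v\big(b_v+\log(4/\eta)\big)\le r(\ell+N)(C\log n)^{J+1}.
\]

\step{The curve}
We give each vertex an affine coordinate $y_v$ on the complex $t$-plane. Let $y_{\rm root}=t$. If $u$ is the $j$-th child of $v$, let
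\[
c_u=2+j/n^2,\qquad y_u=ne^{\mu_u}(y_v-c_u),
\]
and consider the disc
\[
D_u=\{|y_v-c_u|\le1/(4n^2)\}=\{|y_u|\le e^{\mu_u}/(4n)\}.
\]
Let $D_{\rm root}$ be the Riemann sphere. The discs of siblings are disjoint. We have $|y_v-2|\le1/n$ on $D_u$, and
\[
\{|y_u|\le n\}\subset D_u\subset\{|y_v|<3\}\subset D_v .
\]
Define the rational curve and the regions
\[
\Phi(t)=\sum_v\frac{2i\,a_v}{y_v(t)},\qquad
\Omega_v=\{t\in D_v:\ |y_v|\ge1,\ |y_u|\ge n\text{ for all children }u\text{ of }v\}.
\]
Let $t\in\Omega_v$. If $u$ is a proper ancestor of $v$, then $|2/y_u-1|\le1/n$. If $u\ne v$ is not an ancestor, then $|y_u|\ge n$. For a child this is the definition of $\Omega_v$, and in the remaining cases $t\notin D_u$. Therefore
\begin{equation}\label{curve}
\Big|\Phi-i(\xi_v-a_v)-\frac{2i\,a_v}{y_v}\Big|\le\frac{2\ell}{n}\le\frac{\eta}{50r}\qquad\text{on }\Omega_v .
\end{equation}
Since $\Phi(\infty)=0$, we can expand $e^{\Phi(1/s)\cdot x}=\sum_{k\ge0}E_k(x)s^k$ near $s=0$.

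\step{Propagation along the tree}
Let $\nu$ be a complex measure on $K$ of total variation at most one that annihilates $E_0,\dots,E_{M-1}$. Put
\[
F(w)=\int e^{w\cdot x}\,d\nu(x),\qquad \psi=\log|F\circ\Phi| .
\]
The function $\psi$ is subharmonic near each $\Omega_v$. By \eqref{curve} it is at most $r|\re\Phi|\le b_v$ there. Also $\psi\le-M\log|t|+O(1)$ as $t\to\infty$. We compare it with the harmonic function
\[
H_v=\log|y_v|-\sum_{u^-=v}\frac2{\mu_u}\log\Big|\frac{c_uy_v-1}{y_v-c_u}\Big| .
\]
The logarithms in the sum vanish on $|y_v|=1$ and are nonnegative on $\Omega_v$. On the circle $|y_u|=n$ the $u$-th logarithm is at least $\mu_u$, while $\log|y_v|<2$. On $\partial D_u$ each of them is at most $\Gamma$, while $\log|y_v|>0.6$. Consequently:
\begin{itemize}
\item $H_v\le\log|y_v|$ on $\Omega_v$;
\item $H_v\le0$ on the circles $|y_v|=1$ and $|y_u|=n$, for the children $u$;
\item $H_v\ge1/2$ on $\partial D_u$, for the children $u$.
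\end{itemize}
We claim that
\begin{equation}\label{barrier}
\psi+Q_vH_v\le b_v\qquad\text{on }\Omega_v .
\end{equation}
The left side is subharmonic and is at most $b_v$ on the circles in the second item. For the root it is bounded above near infinity, so the maximum principle proves the claim. Suppose the claim holds for $v$, and let $u$ be a child. On $\partial D_u\subset\Omega_v$ we get
\[
\psi\le b_v-Q_v/2=-P_v=-Q_u\mu_u\le-Q_u\log|y_u|\le-Q_uH_u .
\]
This controls the remaining boundary circle of $\Omega_u$, and \eqref{barrier} follows for $u$.

\step{The weights}
Let $v$ be a leaf and let $t$ be the point where $y_v=2$. There $H_v=\log2>1/2$, so \eqref{barrier} gives $|F(\Phi(t))|\le e^{-P_v}=\eta/4$. By \eqref{curve}, $|\Phi(t)-i\xi_v|\le\eta/(50r)$. Hence $|F(i\xi_v)|\le\eta/2$. By the Hahn--Banach theorem, $e^{i\xi_v\cdot x}$ is within $\eta/2$ on $K$ of the span of $E_0,\dots,E_{M-1}$. Lemma \ref{real} replaces this span by that of the $2M$ real exponentials with weights
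\[
w_j=2\re\Phi\big(\theta^{-1}e^{-i\pi j/M}\big),\qquad 0\le j<2M,
\]
where $\theta>0$ is sufficiently small.
\end{proof}

A connected spectrum may be a long path, so we first replace it by a shallow tree that is not much longer.

\begin{theorem}\label{direct}
Let $K\subset\R^d$ be compact and $0<\eta\le\frac12$. Let $S$ be a connected spectrum with $m$ points, and put $L=\log(4m/\eta)$. There are $h\le m\exp(C\sqrt{L\log L})$ real weights with the following property. Every real polynomial $T=\sum_{k\in S}t_ke^{ik\cdot x}$ with $|t_k|\le2$ is within $\eta$ on $K$ of a network in $G_h$ with these weights.
\end{theorem}

\begin{proof}
Put $J=\lceil\sqrt{L/\log L}\rceil$ and $\rho_j=m^{1-j/J}$. Let $S_0=\{0\}$. For $1\le j\le J$ let $S_j$ be a maximal subset of $S$ with mutual $\ell_1$-distances at least $\rho_j$. Then $S_J=S$, and $|S_j|\le2m/\rho_j$ by Lemma \ref{net}.

Take $S_j$ as the $j$-th level of a tree. Join each of its points to a point of $S_{j-1}$ at distance at most $\rho_{j-1}$. The tree has $N\le1+Jm$ vertices and length $\ell\le2Jm^{1+1/J}$, and all points of $S$ occur as leaves. Lemma \ref{tree} with accuracy $\eta/(2m)$ gives
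\[
h\le CJm^{1+1/J}(CL)^{J+1}\le m\exp\big(C\sqrt{L\log L}\big).
\]
Add up the approximations of the terms of $T$ and take the real part.
\end{proof}

\section{The Spectrum of a Network}

We write $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Fix a bounded open set $U$ and a real function $\chi\in C_c^\infty(U)$ with
\begin{equation}\label{gevrey}
|\widehat\chi(\xi)|\le Ce^{-c\sqrt{|\xi|}} .
\end{equation}
Choose $\tau>0$ so that $U$ contains the closed $2\tau$-neighborhood of the support of $\chi$.

We shall show that the significant frequencies of $\chi g$, for $g\in G_h$, can be covered by $O(1+h/R)$ balls of radius $R$ at every large scale $R$. The first step only counts parameters.

\begin{lemma}\label{count}
There are $\Delta,C_1\ge8$, depending only on $d$, with the following property. Let $W\subset\R^d$ have at most $h$ points, let $R>0$, and let $q\ge d+1$ be an integer. Let $\Xi\subset\R^d$ have mutual $\ell_\infty$-distances at least $\Delta R$. Then all but at most $dh/q$ points $\xi\in\Xi$ are \emph{regular}. This means that there are entire functions $F_1,\dots,F_d$ on $\C^d$ vanishing on $W$, and a polydisc $P$ with center $i\xi$ and radii in $[R,2R]$, such that
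\[
\max_l|F_l(w)|\le C_1^q\,e^{q\sqrt d\,|\re w|/R}\ \text{ on }\C^d,\qquad
\max_l|F_l(w)|\ge C_1^{-q}\ \text{ on }\partial P .
\]
\end{lemma}

\begin{proof}
Let
\[
B(s)=\prod_{l=1}^d\Big(\frac{\sinh(s_l/4)}{s_l/4}\Big)^{2q},\qquad s^\xi=\frac{w-i\xi}R .
\]
We have $|B(s)|\ge4^{-dq}$ for $|s|_\infty\le2$. Let $p$ be a polynomial of degree at most $q$ with coefficients of modulus at most one. Since $|\sinh\zeta/\zeta|\le e^{|\re\zeta|}\min(1,1/|\zeta|)$,
\begin{equation}\label{window}
|p(s_l)B(s)|\le(q+1)4^q\,e^{q|\re s|_1/2}\min(1,4/|s|_\infty)^q .
\end{equation}

Fix $l$ and consider finite sums
\[
F_l(w)=\sum_{\xi\in\Xi}p_\xi(s^\xi_l)B(s^\xi),\qquad \deg p_\xi\le q,
\]
that vanish on $W$ and whose largest coefficient has modulus one. Call $\xi$ \emph{$l$-good} if, in some such sum, $p_\xi$ has a coefficient of modulus one. A set of more than $h/(q+1)$ points of $\Xi$ provides more than $h$ coefficients, so it contains an $l$-good point. Thus all but $dh/q$ points are $l$-good for every $l$.

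Let $\xi$ be such a point, with the corresponding sums $F_l$. Summing \eqref{window} over the separated set $\Xi$ gives the upper bound, because $q\ge d+1$. By Lemma \ref{cartan} there is $r_l\in[1,2]$ such that the term of $F_l$ with index $\xi$ has modulus at least $(16e\,4^d)^{-q}$ when $|s^\xi_l|=r_l$ and $|s^\xi|_\infty\le2$. At these points the other terms contribute at most
\[
(q+1)(4e^d)^q\sum_{\xi'\in\Xi\setminus\{\xi\}}\Big(\frac{8R}{|\xi'-\xi|_\infty}\Big)^q
\le C_d(q+1)\Big(\frac{32e^d}{\Delta}\Big)^q .
\]
If $\Delta$ is large enough in terms of $d$, this is at most half of the main term. Take the polydisc with radii $r_lR$.
\end{proof}

The functions $F_l$ may have common zeros inside $P$. The next lemma shows that these zeros do not matter. The weights are real, so none of them lies in $P$, and this is the only use we make of their being real.

\begin{lemma}\label{silent}
There are constants $a,R_1>0$ with the following property. Let $g\in G_h$ have the weight set $W$, and let $R\ge R_1$ and $q=\lfloor aR\rfloor$. If $\xi$ is regular and $|\xi|_\infty>2R$, then
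\[
|\widehat{\chi g}(\xi')|\le Ce^{-c\sqrt R}\int_U|g|\qquad\text{for }|\xi'-\xi|\le R/16 .
\]
\end{lemma}

\begin{proof}
Write $z=w-i\xi=x+iy$, so that $x=\re w$. We require $a\le\tau d^{-3/2}$, and later a further bound on $a$.

\step{The weight}
Let $u=\log\max_l|F_l|$. Define $\tilde u=\max(u,-q\log C_1-1)$ in $P$ and $\tilde u=u$ elsewhere. The two expressions agree near $\partial P$, so $\tilde u$ is plurisubharmonic. So is $\psi=2d\tilde u+2\tau|x|$, and
\begin{align}
\psi&\le2dq\log C_1+4\tau|x|&&\text{on }\C^d,\label{up}\\
\psi&\ge-2dq\log C_1-2d+2\tau|x|&&\text{on }P.\label{low}
\end{align}
The closure of $P$ does not meet $\R^d$. Near a point $w_j\in W$ we therefore have $e^{-\psi}\ge c_j|w-w_j|^{-2d}$ with $c_j>0$, and this function is not locally integrable on $\C^d$.

\step{A local function close to one}
With $\kappa=\tau/2$ put
\[
G(z)=\Big(\frac{\kappa}{\pi R}\Big)^{d/2}\int_{\zeta\in\R^d,\ |\zeta|\le R/4}
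\exp\Big(\frac\kappa R\sum_l(z_l-i\zeta_l)^2\Big)d\zeta .
\]
Then $0\le G(iy)\le1$ and $|G(x+iy)|\le e^{\kappa|x|^2/R}G(iy)$. By the Gaussian tail bound, $1-G(iy)\le Ce^{-cR}$ for $|y|\le R/8$, and $G(iy)\le Ce^{-cR}$ for $|y|\ge R/2$.

If $3R/4\le|z|\le R$, then $|x|\ge R/2$ or $|y|\ge R/2$. In both cases
\begin{equation}\label{shell}
|G(z)|e^{-\tau|x|}\le e^{-\tau|x|/2}G(iy)\le Ce^{-c_1R},
\end{equation}
where $c_1>0$ depends only on $d$ and $\tau$.

\step{The correction}
Let $\omega$ be a smooth function with values in $[0,1]$ and $|\nabla\omega|\le C$, equal to one for $|z|\le3R/4$ and supported in $|z|<R$. Lemma \ref{quoted}(1) gives $Y$ with $\bar\partial Y=G\,\bar\partial\omega$. By \eqref{low} and \eqref{shell},
\[
\int|Y|^2e^{-\psi}(1+|z|^2)^{-2}\le CR^{2d}C_1^{2dq}e^{-2c_1R}.
\]
The function $F=\omega G-Y$ is entire. It equals $-Y$ near $W$, so the convergence of this integral forces $F=0$ on $W$.

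Choose $a$ so small that $4da\log C_1\le c_1/2$, and then $R_1\ge8$ so large that $q\ge d+1$. By \eqref{up},
\[
\int|Y|^2e^{-4\tau|x|}(1+|z|^2)^{-2}\le Ce^{-c_1R}.
\]
Note that $|\omega G|\le e^{\tau|x|/2}$ and that $Y$ is holomorphic for $|z|<3R/4$. The mean value inequality on unit balls, applied to $F$ and to $Y$, gives
\begin{align}
|F(w)|&\le C(1+|z|)^2e^{2\tau|\re w|}&&\text{on }\C^d,\label{growth}\\
|1-F(i\xi+iy)|&\le Ce^{-cR}&&\text{for }|y|\le R/8.\label{flat}
\end{align}

\step{The Fourier coefficient}
By \eqref{growth} and Lemma \ref{quoted}(2), $F$ is the Laplace transform of a distribution $\nu$ supported in the ball of radius $2\tau$. Let $\chi'(x)=\chi(x)e^{-i\xi'\cdot x}$. The Laplace transform of $\chi'*\nu$ has the factor $F$ and so vanishes on $W$. Hence $\int g\,(\chi'*\nu)=0$, and
\[
\widehat{\chi g}(\xi')=\int g\,(\chi'-\chi'*\nu).
\]
The function $\chi'-\chi'*\nu$ is supported in $U$. By Fourier inversion its modulus is at most
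\[
\int_{\R^d}|\widehat\chi(\xi'-\zeta)|\,|1-F(i\zeta)|\,d\zeta .
\]
For $|\zeta-\xi|\le R/8$ use \eqref{flat}. For the other $\zeta$ we have $|\zeta-\xi'|\ge|\zeta-\xi|/2$, and we use \eqref{gevrey} and \eqref{growth}. The integral is at most $Ce^{-c\sqrt R}$.
\end{proof}

The coverings at the different scales can now be joined into a tree.

\begin{theorem}\label{inverse}
Let $g\in G_h$, $\int_U|g|\le1$ and $0<\eta\le\frac12$. There is a connected spectrum $S=-S$ such that
\[
|S|\le Ch\log^{2d}(2h/\eta),\qquad \sum_{k\in\Z^d\setminus S}|\widehat{\chi g}(k)|\le\eta .
\]
\end{theorem}

\begin{proof}
\step{One scale}
Let $R\ge R_1$. Every point of $\R^d$ is within $R/16$ of the lattice $\frac{R}{16\sqrt d}\Z^d$. This lattice is a union of $C$ sets with mutual distances at least $\Delta R$. By Lemma \ref{count}, at most $Ch/R$ of its points are not regular, and all are regular if $R\ge C_2h$ for a suitable $C_2$. At most $C$ of its points have $|\xi|_\infty\le2R$.

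By Lemma \ref{silent}, for suitable $C_3$ and $c_3$ the set
\[
A_R=\{k\in\Z^d:\ |\widehat{\chi g}(k)|>C_3e^{-c_3\sqrt R}\}
\]
is covered by $C(1+h/R)$ balls of radius $R$. If $R\ge C_2h$, it lies in $\{|k|_\infty\le3R\}$.

\step{The omitted frequencies}
Put $R_0=C_4\log^2(2h/\eta)$ with $C_4$ large, and $R_*=C_2h+R_0$. Let $A=A_{R_0}$. Then $A\subset A_R$ for all $R\ge R_0$. If $|k|_\infty>4R_*$, then $k\notin A_R$ for $R=|k|_\infty/4$. Hence
\[
\sum_{k\notin A}|\widehat{\chi g}(k)|\le(9R_*)^dC_3e^{-c_3\sqrt{R_0}}
+\sum_{|k|_\infty>4R_*}C_3e^{-c_3\sqrt{|k|_\infty/4}}\le\eta .
\]

\step{The tree}
Consider the scales $R=2^jR_0$, up to the first one that is at least $R_*$. At each scale choose $C(1+h/R)$ points of $A$ so that every point of $A$ is within $2R$ of a chosen point. Join each chosen point by a lattice path of length at most $CR$ to a chosen point of the next scale. At the last scale join it to the origin instead. Finally add the lattice cubes of radius $2R_0$ around the chosen points of the first scale.

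Together with the origin this is a connected spectrum containing $A$. Its size is at most
\[
C(1+h/R_0)R_0^d+C\sum_R(R+h)\le Ch\log^{2d}(2h/\eta).
\]
Take its union with its negative.
\end{proof}

\section{The Size of the Network for a Given Function}

\begin{proof}[Proof of Theorem \ref{main}]
Part 1 follows from Theorem \ref{direct}, also in the periodic case, since $|T|\le2$ implies $|t_k|\le2$.

For part 2 choose $\chi$ as in \eqref{gevrey}, with $0\le\chi\le1$ and $\chi=1$ on $K$. Let $g\in G_h$ satisfy $|f-g|\le\varepsilon$ on $\overline U$. The periodic function
\[
g^\circ(x)=\sum_{k\in\Z^d}(\chi g)(x+2\pi k)
\]
is bounded by $3/2$ and equals $g$ on $K$. Its Fourier coefficients are $(2\pi)^{-d}\widehat{\chi g}(k)$. Apply Theorem \ref{inverse} to $g/C$ with accuracy $\eta/C$. The partial Fourier sum $T$ of $g^\circ$ over the resulting set $S$ is real and satisfies $|g^\circ-T|\le\eta$. Therefore $|T|\le2$ everywhere, and $|f-T|\le\varepsilon+\eta$ on $K$.

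If $f$ is periodic, take $U=(-2\pi,2\pi)^d$ and $\chi\ge0$ with $\sum_k\chi(x+2\pi k)=1$. Then $|f-g^\circ|\le\varepsilon$ everywhere, and the same argument applies. Both cutoffs exist by Lemma \ref{quoted}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{compute}]
\step{Preparation}
Let $f_n$ be the tensor de la Vall\'ee Poussin mean of $f$ with frequencies in $(-n,n)^d$. The operator $f\mapsto f_n$ has norm at most $3^d$, and $\|f-f_n\|_\infty\le C\varepsilon$ by Jackson's theorem. Apply it to an optimal polynomial for $m=m(f,\varepsilon)$. We obtain $T^*$, with frequencies in a connected spectrum $S^*$ of size $m$, such that $\|f_n-T^*\|_\infty\le\varepsilon':=3^d\varepsilon$. Fix a grid $X$ of $(Cn)^d$ points such that $\|D\|_\infty\le2\max_X|D|$ for all polynomials $D$ with frequencies in $[-n,n)^d$.

Subdivide $[-n,n)^d$ dyadically down to unit cubes. There are $\Lambda=2+\log_2n$ levels. Write $D_Q$ for the part of $D$ with frequencies in the cube $Q$. The \emph{cost} of $Q$ is zero if its closure contains the origin, and is its side length otherwise. A cube of positive cost that meets $S^*$ has side at most $m$. By Lemma \ref{net}, the cubes meeting $S^*$ therefore have total cost at most $C\Lambda m$.

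Conversely, let $\mathcal Q$ be a family of cubes closed under taking parents. Mark the origin in the cubes of cost zero and the lowest corner in the others. Join each mark to the mark of the parent, and add $\{-1,0\}^d$. This gives a connected spectrum of size at most $2^d+C\operatorname{cost}(\mathcal Q)$ that contains the frequencies of all unit cubes of $\mathcal Q$.

\step{One stage}
Suppose that we have such a family $\mathcal Q$ and a complex polynomial $T$ carried by its unit cubes, with $\|f_n-T\|_\infty\le E$ and $E\ge8\varepsilon'$. We start with the top cube, $T=0$ and $E=3^d$. We shall halve $E$ at an additional cost of $C\Lambda^{2d+4}m$.

Put $V=C_5\Lambda^{2d}E^2$. The unknowns are a polynomial $D$ with frequencies in $[-n,n)^d$ and numbers $p_Q\in[0,1]$. We require that $p_Q\le p_P$ for $Q\subset P$, and that $p_Q=1$ on $\mathcal Q$. For all $x\in X$, all cubes $P$, and all dyadic sides $\ell$ not exceeding that of $P$, we require
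\begin{equation}\label{program}
|f_n(x)-T(x)-D(x)|\le\varepsilon',\qquad
\sum_{Q\subset P,\ \operatorname{side}(Q)=\ell}\frac{|D_Q(x)|^2}{p_Q}\le Vp_P .
\end{equation}
Here $0/0=0$, and $p_Q=0$ forces $D_Q=0$. Minimize $\sum_{Q\notin\mathcal Q}p_Q\operatorname{cost}(Q)$. This is a convex program.

Take $D=T^*-T$, with $p_Q=1$ on the cubes that belong to $\mathcal Q$ or meet $S^*$, and $p_Q=0$ on the others. Since $\|D\|_\infty\le2E$, Lemma \ref{square} shows that this point is feasible when $C_5$ is large. So the minimum is at most $C\Lambda m$.

\step{Rounding}
Let $(D,p)$ be a solution. Put
\[
s=A\Lambda/E,\qquad \lambda=2\Lambda+2es^2\Lambda V\le C\Lambda^{2d+3},\qquad q_Q=\min(1,\lambda p_Q),
\]
where $A$ is a large constant. Discard the cubes with $q_Q=0$. For a unit cube $P$ set $Y_P=D_P/q_P$. For a larger cube set $Y_P=\sum_Q\beta_QY_Q$, where $Q$ runs over its children and the $\beta_Q\in\{0,1\}$ are independent with means $q_Q/q_P$. Then $\mathbb EY_P=D_P/q_P$.

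Let $Y$ be the polynomial of the top cube. A cube $Q$ is used in $Y$ with probability $q_Q$. The expected additional cost is thus at most $C\lambda\Lambda m$.

Fix $x\in X$ and $\sigma\in\{\pm1,\pm i\}$, and put
\[
d_Q=\re(\sigma D_Q(x)),\qquad
\varphi_Q=\log\mathbb Ee^{s\re(\sigma Y_Q(x))}-sd_Q/q_Q\ge0 .
\]
We prove, by induction from the unit cubes, that
\begin{equation}\label{mgf}
q_P\varphi_P\le2es^2\Lambda Vp_P/\lambda\le p_P .
\end{equation}
Let $Q\subsetneq P$ and $q_Q<1$. The induction hypothesis gives $\varphi_Q\le1/\lambda\le1/(2\Lambda)$. By \eqref{program}, $|sd_Q/q_Q|\le s\sqrt V/\lambda\le1/2$. So $t=sd_Q/q_Q+\varphi_Q$ satisfies $|t|\le1$ and $t^2\le2s^2d_Q^2/q_Q^2+\varphi_Q/\Lambda$.

For $|t|\le1$ and $b\in[0,1]$ we have $\log(1-b+be^t)\le b(t+t^2)$. If $q_Q=1$, then $\beta_Q=1$ and no quadratic term is needed. Summing over the children $Q$ of $P$ gives
\[
q_P\varphi_P\le\Big(1+\frac1\Lambda\Big)\sum_Qq_Q\varphi_Q+2s^2\sum_{Q:\,q_Q<1}\frac{d_Q^2}{\lambda p_Q}.
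\]
Iterate this inequality down to the unit cubes, where $\varphi=0$, and apply \eqref{program} on each level. This proves \eqref{mgf}.

For the top cube \eqref{mgf} says that $\varphi\le1$. Hence
\[
\mathbb P\{\re(\sigma(Y-D)(x))>E/16\}\le e^{1-A\Lambda/16}.
\]
For large $A$, a union bound and Markov's inequality show that, with probability at least $1/4$, we have $|Y-D|\le E/8$ on $X$ and the additional cost is at most twice its expectation. Both conditions can be checked, so we repeat the rounding until they hold. Then $|f_n-T-Y|\le E/4$ on $X$, and $\|f_n-T-Y\|_\infty\le E/2$. Replace $T$ by $T+Y$ and add the used cubes to $\mathcal Q$.

\step{The estimate}
After $O(\log(2/\varepsilon))$ stages we have $E<8\varepsilon'$. Take the real part of $T$ and symmetrize the connected spectrum. Let $M$ be its size. Then
\[
\|f-\re T\|_\infty\le C\varepsilon,\qquad M\le CL^{2d+5}m(f,\varepsilon),\qquad M\le(Cn)^d .
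\]
Theorem \ref{direct}, applied to $\re T/C$, gives the upper bound. If $h=h(f,\varepsilon/2)\le M$, then Theorem \ref{main} gives $m(f,\varepsilon)\le CL^{2d}h$, which proves the lower bound. If $h>M$, there is nothing to prove.
\end{proof}

\section{Conclusion}

Theorem \ref{main} replaces the modulus of continuity by a quantity that is both sufficient and necessary. An exponential network pays for the distance between the frequencies of a function, and distant frequencies can share the path that leads to them. Theorem \ref{inverse} assumes only an $L^1$ bound, and Theorem \ref{direct} has a uniform conclusion, so the two statements can also be used in any $L^p$ norm.

Hakl and Fojt\'ik suggest the global variation as another description of the target function. For exponential networks it cannot suffice. A connected spectrum with $m$ points lies in the ball of radius $m$. Hence an interior bump of height one and width $\delta$ needs at least $\delta^{-1+o(1)}$ neurons at accuracy $1/4$, however small its variation is. This particular consequence also follows from \cite{BE}.

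The results have three limitations. The constants depend on the dimension. The output weights in Section 2 are very large, so the construction measures expressive power and is not numerically stable. Finally, we do not know whether the factor $\exp(C\sqrt{L\log L})$ can be replaced by a power of $L$.

The upper bound passes without loss to the logistic function $\sigma$, since $e^t=\lim_{b\to\infty}e^b\sigma(t-b)$ locally uniformly. The lower bound does not, because one steep logistic neuron already has arbitrarily high frequencies.

\appendix
\section{Necessary Lemmas}

\begin{lemma}\label{net}
Let $S$ be a connected spectrum with $m$ points, and let $1\le\rho\le m$. A subset of $S$ with mutual $\ell_1$-distances at least $\rho$ has at most $2m/\rho$ points.
\end{lemma}

\begin{proof}
The open $\ell_1$-balls of radius $\rho/2$ around these points are disjoint. Each of them contains either all of $S$ or a path of $S$ leading out from its center. In both cases it contains at least $\rho/2$ points of $S$.
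\end{proof}

\begin{lemma}\label{real}
Let $\varphi$ be holomorphic near $0\in\C$, with values in $\C^d$ and $\varphi(0)=0$. Write $e^{\varphi(s)\cdot x}=\sum_kE_k(x)s^k$. Put $\omega=e^{i\pi/M}$ and $w_j=2\re\varphi(\theta\omega^j)$. For $0\le k<M$,
\[
E_k(x)=\lim_{\theta\to0+}\frac1{2M\theta^k}\sum_{j=0}^{2M-1}\omega^{-jk}e^{w_j\cdot x},
\]
uniformly on compact subsets of $\R^d$.
\end{lemma}

\begin{proof}
For real $x$ we have $e^{w_j\cdot x}=\sum_{a,b}E_a\overline{E_b}\,\theta^{a+b}\omega^{j(a-b)}$. The sum over $j$ keeps the terms with $a-b\equiv k$ modulo $2M$. Apart from $(a,b)=(k,0)$, all of them have $a+b>k$. Finally, $E_0=1$.
\end{proof}

The next statement is a form of Cartan's lemma.

\begin{lemma}\label{cartan}
Let $p$ be a polynomial of degree at most $q$ with a coefficient of modulus one. There is $r\in[1,2]$ such that $|p(s)|\ge(16e)^{-q}$ for $|s|=r$.
\end{lemma}

\begin{proof}
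Write $p=b\prod_j(s-\alpha_j)$. By Vi\`ete's formulas, $|b|\prod_j\max(1,|\alpha_j|)\ge2^{-q}$. For $t\ge0$,
\[
\int_1^2\log|r-t|\,dr\ge\log\max(1,t)-\log(8e).
\]
Indeed, the integral is always at least $-\log(2e)$, and for $t>4$ it is at least $\log(t/2)$. Now average the inequality $\log|p(s)|\ge\log|b|+\sum_j\log\big|r-|\alpha_j|\big|$ over $r=|s|\in[1,2]$.
\end{proof}

\begin{lemma}\label{square}
Let $D$ be a trigonometric polynomial, and let $Q$ run over the cubes $k+[0,\ell)^d$, $k\in\ell\Z^d$, where $\ell$ is a positive integer. Then
\[
\sum_Q|D_Q(x)|^2\le C\log^{2d}(2\ell)\,\|D\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Let $\sum|a_Q|^2=1$. Then $\sum a_QD_Q$ is the convolution of $D$ with the product of two functions. The first is the Dirichlet kernel of $[0,\ell)^d$. The second is $2\pi/\ell$-periodic and has mean square one, so its mean modulus on each cell of side $2\pi/\ell$ is at most one. The maxima of the Dirichlet kernel on these cells add up to at most $C\ell^d\log^d(2\ell)$. The product therefore has $L^1$ norm at most $C\log^d(2\ell)$.
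\end{proof}

We quote the following standard results. They are in \cite[Theorem 4.4.2]{H1}, \cite[Theorem 7.3.1]{H2} and \cite[Section 1.3]{H2}, respectively.

\begin{lemma}\label{quoted}
\begin{enumerate}
\item Let $\psi$ be plurisubharmonic on $\C^d$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\psi}<\infty$. There is $Y$ with $\bar\partial Y=\alpha$ and
\[
\int|Y|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\psi}.
\]
\item If $F$ is entire and $|F(w)|\le A(1+|w|)^Ne^{b|\re w|}$ for some $A$ and $N$, then $F(w)=\langle\nu,e^{w\cdot x}\rangle$ for a distribution $\nu$ supported in $\{|x|\le b\}$.
\item There are smooth probability densities satisfying \eqref{gevrey} with support in an arbitrarily small ball around the origin. Their convolutions with indicators of bounded sets also satisfy \eqref{gevrey}.
\end{enumerate}
\end{lemma}

\end{document}
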